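\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\W}{\mathsf W}
\newcommand{\Hz}{\mathsf H^0}
\newcommand{\pd}{p_{\blacktriangle}}
\newcommand{\Qnk}{\mathbb Q_{n,k}}
\newcommand{\Pk}{\mathbb P_{\theta,k}}
\newcommand{\E}{\operatorname E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bc}{b_{\mathrm c}}
\newcommand{\bmis}{b_{\mathrm m}}

\begin{document}

\title{The Critical Number of Simulations for Minimum Distance Estimators Based on Non-Parametric Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gach and P\"otscher (2011) proved that indirect inference based on maximum likelihood over a Sobolev ball of order $t>1/2$ is asymptotically normal, and efficient under correct specification, if the number $k$ of simulations grows faster than the square of the sample size $n$. We find the exact critical exponent for the same estimator, for every $t$ and every H\"older exponent $\gamma$ of the simulation mechanism, with and without correct specification. For correctly specified models satisfying only the original assumptions, the exponent is $1+1/(2t+1)$. If in addition $\gamma(2t+1)>3$, the asymptotic covariance is $1/n+1/k$ times the inverse Fisher information, with no relation between $n$ and $k$ required. Below the critical exponent, $\sqrt n$-consistency can fail. The proofs rest on a linearization of the constrained density estimator that accounts for its Lagrange multiplier.
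\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be an i.i.d.\ sample from a bounded interval. Consider a parametric family of densities $p_\theta$, $\theta\in\Theta$, that cannot be evaluated but can be sampled: $\rho(V,\theta)$ has density $p_\theta$, where the map $\rho$ and the law of $V$ are known. Indirect inference (Gouri\'eroux, Monfort and Renault, 1993) estimates $\theta$ by fitting an auxiliary model to both real and simulated data and matching the two fits. Gallant and Long (1997) proposed to obtain efficiency by making the auxiliary model non-parametric. Gach and P\"otscher (2011), henceforth GP, justified this proposal for the following procedure.
\begin{enumerate}
\item Draw $V_1,\dots,V_k$ once, and put $X_i(\theta)=\rho(V_i,\theta)$.
\item Compute the non-parametric maximum likelihood (NPML) estimators $\hat p_n$ and $\tilde p_k(\theta)$ from the real and the simulated sample, over a Sobolev ball of order $t>1/2$.
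\item Let the simulation-based minimum distance (SMD) estimator $\hat\theta_{n,k}$ minimize
\begin{equation}\label{obj}
\Qnk(\theta)=\int\big(\hat p_n-\tilde p_k(\theta)\big)^2/\hat p_n .
\end{equation}
\end{enumerate}
Their main result, Theorem 25, gives asymptotic normality, and efficiency under correct specification, when $k/n^2\to\infty$. In Remark 26 they attribute this condition to their method of proof. The obstacle to weakening it is that $\tilde p_k(\theta)$ lies on the boundary of the ball and is not known to be differentiable in $\theta$.

In this paper we determine how many simulations this estimator needs. Let $\gamma\in(0,1]$ be a H\"older exponent of $\theta\mapsto\rho(V,\theta)$, with a H\"older constant that has all moments. Let $\gamma=0$ stand for the weaker condition used by GP. Put $u=1/(2t+1)$ and
\begin{align}
\bmis&=\begin{cases}2-\gamma,&t\ge1,\\[2pt] \min\Big\{2-\gamma t,\ \dfrac{2-\gamma}{2-3u}\Big\},&t<1,\end{cases}\label{bm}\\
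\bc&=\begin{cases}\min\big\{1+u,\ \max(1,\,1+3u-\gamma)\big\},&t\ge1,\\[2pt] \min\{1+u,\ \bmis\},&t<1.\end{cases}\label{bc}
\end{align}
Theorem \ref{main} shows that the conclusion of GP holds for $k\ge n^b$ whenever $b>\bmis$, and for correctly specified models whenever $b>\bc$. Theorem \ref{sharp} shows that neither exponent can be lowered, for any $t$ and $\gamma$. For correctly specified models this has three consequences.
\begin{itemize}
\item With no assumption beyond those of GP, the critical exponent is $1+1/(2t+1)<3/2$.
\item If $\gamma(2t+1)>3$, for instance if $\rho$ is Lipschitz and $t>1$, the estimator is efficient if and only if $k/n\to\infty$. We obtain its limit law for arbitrary $k\to\infty$.
\item If $t<1$, then $k/n\to\infty$ does not guarantee $\sqrt n$-consistency, even for Lipschitz $\rho$.
\end{itemize}

The closest related result is Theorem 1 of Nickl and P\"otscher (2010), which concerns correctly specified models and spline projection estimators. These are linear in the empirical measure. That theorem allows $k$ of order $n$ if the densities have smoothness above $3/2$ and $\rho$ has two bounded derivatives in $\theta$, the second one H\"older continuous. Otherwise it also requires $k/n^2\to\infty$. The authors ask whether this trade-off between regularity and simulation size is intrinsic. Formulas \eqref{bm} and \eqref{bc} answer the question for NPML-estimators. Kaji, Manresa and Pouliot (2023) obtain the variance factor $1+n/k$ for a different, adversarial estimator, under conditions on the estimated discriminator. Non-smooth simulation with finitely many auxiliary statistics is treated by Pakes and Pollard (1989) and by Frazier, Oka and Zhu (2019). Hong and Li (2023) show for GMM that misspecification and non-smoothness together can slow the rate of convergence.

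Like Pakes and Pollard (1989), we control increments of the objective function and do not differentiate it. We use a linearization of penalized likelihood estimators, an idea that goes back to Silverman (1982) and Cox and O'Sullivan (1990); see also Shang and Cheng (2013). The added difficulty here is that the penalty parameter is a random Lagrange multiplier, which varies with $\theta$ and whose fluctuations affect the objective function.

Sections \ref{prelim} and \ref{frame} contain notation and assumptions. Section \ref{npml} studies the NPML-estimators. Section \ref{smd} expands the objective function and proves the two theorems. Two technical lemmas are proved in the appendices.

\section{Preliminaries and Notation}\label{prelim}

\subsection{Sobolev Spaces}

Let $\Omega$ be a bounded open interval. Unspecified integrals are Lebesgue integrals over $\Omega$, and $\|\cdot\|_q$ is the $L^q$-norm. The Sobolev space $\W^r$ has inner product $\langle\cdot,\cdot\rangle_r$ and norm $\|\cdot\|_{r,2}$. The inner product is the sum of the $L^2$-products of the derivatives of order at most $\lfloor r\rfloor$. For non-integer $r$ one adds $[f^{(\lfloor r\rfloor)},g^{(\lfloor r\rfloor)}]_{r-\lfloor r\rfloor}$, where
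\[
[f,g]_\beta=\iint\frac{(f(x)-f(y))(g(x)-g(y))}{|x-y|^{1+2\beta}}\,dx\,dy .
\]

We use the following standard facts for $r>1/2$; see Lions and Magenes (1972) and Proposition 1 of GP. The space $\W^r$ is a multiplication algebra. It embeds in the H\"older spaces of order less than $\min(r-1/2,1)$. Taking reciprocals maps bounded sets of functions with a common positive lower bound to bounded sets. For $0\le r'\le r$,
\begin{equation}\label{interp}
\|g\|_{r',2}\le C\|g\|_2^{1-r'/r}\|g\|_{r,2}^{r'/r},\qquad \|g\|_\infty\le C\|g\|_2^{1-1/(2r)}\|g\|_{r,2}^{1/(2r)} .
\end{equation}

For $1/2<r\le1$, Morrey's inequality bounds the squared oscillation of $g$ on an interval of length at most $2h$ by $Ch^{2r-1}$ times the squared seminorm of order $r$ on that interval. Integrating over the position of the interval gives
\begin{equation}\label{osc}
\int\sup_{y\in\Omega,\,|y-x|\le h}|g(y)-g(x)|^2\,dx\le Ch^{2r}\|g\|_{r,2}^2 .
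\end{equation}

Fix $t>1/2$, and let $\Hz=\{g\in\W^t:\int g=0\}$. Throughout,
\[
N=k^u,\qquad \epsilon=N^{-t}=\sqrt{N/k},\qquad \|g\|_{[r]}^2=\|g\|_2^2+N^{-2r}\|g\|_{r,2}^2 .
\]
Note that $N^2\le k$. For $1/2<r\le t$ the facts above give
\begin{equation}\label{scaled}
\|g\|_\infty\le C\sqrt N\,\|g\|_{[r]},\qquad \|fg\|_{[r]}\le C\|f\|_{t,2}\|g\|_{[r]} .
\end{equation}

\subsection{Orders of Magnitude}

Limits are taken as $n\to\infty$, with $k=k(n)\to\infty$. Probabilities are outer probabilities where necessary. The letters $C$ and $c$ denote positive non-random constants, which may change from line to line.

We write $Y\lesssim y$ if $|Y|\le O_P(1)\,y$, where the $O_P(1)$ factor does not depend on the parameters or test functions over which the statement ranges. We write $Y\prec y$, or $Y=O_\prec(y)$, if $Y\lesssim k^\eta y$ for every $\eta>0$. Such a bound holds \emph{with overwhelming probability} if $\Pr(|Y|>k^\eta y)\le C_{\eta,K}k^{-K}$ for all $\eta,K>0$. Bounds of the last kind hold simultaneously over polynomially many (in $k$) cases.

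\section{The Framework and Assumptions}\label{frame}

Fix $0\le\zeta<|\Omega|^{-1}<D^2$. The auxiliary model is
\[
\mathcal P=\Big\{p\in\W^t:\int p=1,\ \inf p\ge\zeta,\ \|p\|_{t,2}\le D\Big\}.
\]
We call $p\in\mathcal P$ \emph{interior} if $\inf p>\zeta$ and $\|p\|_{t,2}<D$.

The data have law $\mathbb P$, density $\pd$ and empirical measure $\mathbb P_n$. The set $\Theta\subset\mathbb R^m$ is compact. The $V_i$ are i.i.d.\ with law $\mu$ and empirical measure $\mu_k$, and are independent of the data. The measurable map $\rho_\theta=\rho(\cdot,\theta)$ takes values in $\Omega$ and has density $p_\theta$ under $\mu$.

The estimators $\hat p_n$ and $\tilde p_\theta=\tilde p_k(\theta)$ maximize $\sum_i\log p(X_i)$ and $\sum_i\log p(X_i(\theta))$ over $\mathcal P$. The SMD-estimator is any minimizer of \eqref{obj} over $\Theta$. It is arbitrary if $\hat p_n$ has a zero or no minimizer exists. Put $Q(\theta)=\int(\pd-p_\theta)^2/\pd$.

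\medskip\noindent\textbf{Assumption D.} The density $\pd$ is an interior element of $\mathcal P$.

\medskip\noindent\textbf{Assumption P.}
(i) Every $p_\theta$ belongs to $\mathcal P$, and $\inf_{\theta,x}p_\theta(x)>0$.
(ii) Each map $\theta\mapsto p_\theta(x)$ is twice continuously differentiable on the interior $\Theta^\circ$, with $\sup_{\Theta^\circ}\|\partial_\theta p_\theta\|\in L^2$ and $\sup_{\Theta^\circ}\|\partial_\theta^2p_\theta\|\in L^1$.
(iii) The function $Q$ has a unique minimizer $\theta_*$, which lies in $\Theta^\circ$, and $J=\frac12\partial_\theta^2Q(\theta_*)$ is positive definite.
(iv) The components of $\dot p=\partial_\theta p_\theta|_{\theta_*}$ belong to $\W^s$ for some $s>1/2$.
(v) The density $p_*=p_{\theta_*}$ is interior.

\medskip\noindent\textbf{Assumption R($\gamma$).}
For some $\gamma_0\in(0,1]$ and some measurable $R$,
\[
|\rho(v,\theta)-\rho(v,\theta')|\le R(v)\|\theta-\theta'\|^{\gamma_0}\qquad\text{for all }v,\theta,\theta'.
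\]
If $\gamma=0$, we require $\int R^{a}d\mu<\infty$ for some $a>0$. If $0<\gamma\le1$, we require this for every $a>0$, and $\gamma_0=\gamma$.

\medskip
Assumptions D, P and R($\gamma$), for some $\gamma\in[0,1]$, are in force from now on. The model is \emph{correctly specified} if $\pd=p_\theta$ for some $\theta$. In that case $\pd=p_*$, and P(v) follows from D. The hypotheses of Theorem 25(ii) of GP imply D, P and R(0). Under correct specification, so do those of their Theorem 25(i), which requires $k/n^{2+1/t}\to\infty$.

If $\zeta=0$, then with probability tending to one $\hat\theta_{n,k}$ is also an SMD-estimator for a sufficiently small positive $\zeta$ (GP, Proposition 18(c)). \emph{In all proofs we therefore take $\zeta>0$.} We use the following results of GP: Theorems 5, 12 and 13 and Propositions 10, 11, 18 and 21. Part (c) and the first rate in (b) are due to Nickl (2007).

\begin{prop}\label{known}
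(a) The NPML-estimators exist and are unique, and $\|\hat p_n\|_{t,2}=\|\tilde p_\theta\|_{t,2}=D$.

(b) $\|\hat p_n-\pd\|_2=O_P(n^{-tu})$ and $\sup_\theta\|\tilde p_\theta-p_\theta\|_2=O_P(\epsilon)$.

(c) If $f\in\W^r$ with $r>1/2$, then $\int(\hat p_n-\pd)f=(\mathbb P_n-\mathbb P)f+o_P(n^{-1/2})$.

(d) For $r>1/2$, the class $\{g(\rho_\theta):\|g\|_{r,2}\le1,\ \theta\in\Theta\}$ has $L^2(\mu)$-bracketing entropy at most $Cx^{-1/r}$ at size $x$. In particular, it is $\mu$-Donsker.

(e) $\Qnk$ attains its minimum, and $\hat\theta_{n,k}\to\theta_*$ in probability.
\end{prop}

Write $\Pk$ for the empirical measure of the $X_i(\theta)$, and put
\[
\vartheta=\theta-\theta_*,\qquad\delta=\|\vartheta\|,\qquad e_\theta=\tilde p_\theta-p_\theta,\qquad\nu_\theta g=(\mu_k-\mu)g(\rho_\theta).
\]
A subscript $*$ stands for $\theta_*$, and $\delta^0=1$. By Proposition \ref{known}, $\|e_\theta\|_{[t]}\lesssim\epsilon$, so $\|e_\theta\|_\infty\lesssim N^{1/2-t}$. Near $\theta_*$, Assumption P(ii) gives
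\begin{equation}\label{taylor}
\|p_\theta-p_*\|_2\le C\delta,\qquad p_\theta=p_*+\vartheta'\dot p+r_\theta,\qquad\|r_\theta\|_1\le C\delta^2 .
\end{equation}
By \eqref{interp}, there is thus a closed ball $B\subset\Theta^\circ$ around $\theta_*$ with $\inf_{\theta\in B}\inf p_\theta>\zeta$. From now on $\theta$ ranges over $B$.

We may assume $s<t$. Extend $\dot p$ to the real line, cut off its Fourier transform at frequency $N$, and subtract the mean over $\Omega$. Since $\int\dot p=0$, this gives a vector $\dot p_N$ with components in $\Hz$ and
\begin{equation}\label{approx}
\|\dot p-\dot p_N\|_2\le CN^{-s},\qquad\|\dot p_N\|_{s,2}\le C,\qquad\|\dot p_N\|_{t,2}\le CN^{t-s}.
\end{equation}

\section{Non-Parametric Maximum Likelihood Estimators}\label{npml}

\subsection{Bounds for the Simulated Empirical Process}

Let $\omega_g(\delta)$ be the supremum of $\|g(\rho_{\theta'})-g(\rho_*)\|_{L^2(\mu)}$ over $\|\theta'-\theta_*\|\le\delta$. The following lemma is proved in Appendix \ref{appA}.

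\begin{lem}\label{emp}
The following bounds hold uniformly in $\theta\in B$ and $g,g_1,g_2\in\W^t$.

(a) $\nu_\theta g\lesssim\epsilon\|g\|_{[t]}$. Also, $\nu_\theta g\prec\epsilon\|g\|_{[r]}$ for each $r\in(1/2,t]$.

(b) $\nu_\theta(g_1g_2)\prec\epsilon\|g_1\|_{[t]}\|g_2\|_{[t]}$.

(c) If $g$ ranges over polynomially many functions that are independent of the $V_i$, then
\[
\nu_\theta g\prec k^{-1/2}\|g\|_{[t]},\qquad(\nu_\theta-\nu_*)g\prec k^{-1/2}\omega_g(\delta)+k^{-1}\big(\|g\|_\infty+\|g\|_{[t]}\big).
\]

(d) $\omega_g(\delta)\le C\|g\|_{t,2}\delta^{c_0}$ for some $c_0\in(0,1)$. For each $r\in(1/2,1]$,
\[
\omega_g(\delta)\prec\min\{\|g\|_2,\ \delta^{\gamma r}\|g\|_{r,2}\}+k^{-1}\|g\|_\infty .
\]
For fixed $\theta$, the bounds written with $\prec$ hold with overwhelming probability.
\end{lem}

The critical exponents come from the following modulus, defined for $1\le N_0\le N$:
\begin{equation}\label{w}
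w(h)=\begin{cases}
\min\{N_0^{-t},\ N_0^{1-t}h\},&t\ge1,\\
\min\{N_0^{-t},\ h^t,\ N^{1-t}h\},&3/4<t<1,\\
\min\{N_0^{-t},\ h^t\},&t\le3/4.
\end{cases}
\end{equation}
It is non-increasing in $N_0$ and non-decreasing in $h$, and $w(h)/h$ is non-increasing in $h$. Suppose that $g$ is as in Lemma \ref{emp}(c) and satisfies
\begin{equation}\label{reg}
\|g\|_2\prec N_0^{-t},\qquad\|g\|_{t,2}\prec1,\qquad\text{and, if }3/4<t<1,\quad\|g\|_{1,2}\prec N^{1-t}.
\end{equation}
Then Lemma \ref{emp}(c),(d) and \eqref{interp} give
\begin{equation}\label{incr}
(\nu_\theta-\nu_*)g\prec k^{-1/2}w(\delta^\gamma)+k^{-1}N_0^{1/2-t}.
\end{equation}

The last condition in \eqref{reg} asks for more smoothness than membership in $\mathcal P$ provides. We obtain it from the next lemma, which is proved in Appendix \ref{appB}.

\begin{lem}\label{ell}
Let $3/4<t<1$, and fix $r\in(1/2,2t-1)$. For $f\in\W^t$ put
\[
\|f\|_\sharp=\|f\|_{t,2}+\sup\{\epsilon|\langle f,g\rangle_t|:g\in\Hz,\ \|g\|_{[r]}\le1\}.
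\]
Then $\epsilon|\langle f,g\rangle_t|\le C\|f\|_\sharp\|g\|_{[r]}$ for all $g\in\W^t$, and $\|f\|_{1,2}\le CN^{1-t}\|f\|_\sharp$.
\end{lem}

\subsection{The Lagrange Multiplier}

\begin{prop}\label{mult}
With probability tending to one, there are numbers $\kappa_\theta\ge0$, $\theta\in B$, such that
\begin{equation}\label{kkt}
\Pk(g/\tilde p_\theta)=\kappa_\theta\epsilon^2\langle\tilde p_\theta,g\rangle_t\qquad(g\in\Hz).
\end{equation}
They satisfy $\kappa_\theta\lesssim1+\delta/\epsilon$ and $1/\kappa_*\lesssim1$. For every $f\in\W^t$,
\begin{equation}\label{exact}
\int e_\theta f=\nu_\theta f-\kappa_\theta\epsilon^2\Big\langle\tilde p_\theta,\ \tilde p_\theta\Big(f-\int f\tilde p_\theta\Big)\Big\rangle_t .
\end{equation}
If $3/4<t<1$ and $k\ge n$, then also $\|\hat p_n\|_{1,2}\prec N^{1-t}$.
\end{prop}

\begin{proof}
With probability tending to one, $\inf\tilde p_\theta>\zeta$ for all $\theta\in B$. Only the norm constraint is then active. It is non-degenerate on $\Hz$, because
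\begin{equation}\label{gap}
\langle\tilde p_\theta,\tilde p_\theta-p_*\rangle_t\ge D(D-\|p_*\|_{t,2})=:c_*>0 .
\end{equation}
The multiplier rule gives \eqref{kkt}. The usual score direction $g=\tilde p_\theta(f-\int f\tilde p_\theta)$ gives \eqref{exact}.

For $g\in\Hz$ we can rewrite \eqref{kkt} as
\begin{equation}\label{kkt2}
\kappa_\theta\epsilon^2\langle\tilde p_\theta,g\rangle_t=\nu_\theta(g/\tilde p_\theta)-\int ge_\theta/\tilde p_\theta .
\end{equation}
The right-hand side is $\lesssim\epsilon\|g\|_{[t]}$ by Lemma \ref{emp}(a) and \eqref{scaled}. Take $g=\tilde p_\theta-p_*$, for which $\|g\|_{[t]}\lesssim\epsilon+\delta$. Then \eqref{gap} gives the upper bound on $\kappa_\theta$.

For the lower bound, \eqref{kkt2} and Lemma \ref{emp}(b) give
\begin{equation}\label{kkt3}
\nu_*(g/p_*)=\kappa_*\epsilon^2\langle\tilde p_*,g\rangle_t+\int ge_*/\tilde p_*+O_\prec(\epsilon^2\|g\|_{[t]}).
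\end{equation}
Fix $L\ge1$, and split $\Omega$ into $K=\lceil LN\rceil$ equal cells. In cell $l$ place a rescaled copy $\psi_l$ of a fixed smooth, compactly supported function of integral zero, with $\|\psi_l\|_2=1$. Put
\[
Z_l=\nu_*(\psi_l/p_*),\qquad g=K^{-1/2}\sum_l\operatorname{sign}(Z_l)\psi_l .
\]
Then $\|g\|_2\le1$, and $\|g\|_{t,2}\le CK^t$ by interpolation from integer orders.

For large $k$ we have $\E Z_l^2\ge c/k$ and $\E Z_l^4\le C/k^2$, with constants not depending on $L$. Hence $\nu_*(g/p_*)=K^{-1/2}\sum_l|Z_l|$ has mean at least $c\sqrt L\,\epsilon$. Changing one $V_i$ changes it by at most $C/k$, so its variance is $O(1/k)=o(\epsilon^2)$. Now \eqref{kkt3} yields
\[
c\sqrt L\le CL^t\kappa_*+\zeta^{-1}\|e_*\|_2/\epsilon+o_P(1).
\]
Since $\|e_*\|_2/\epsilon$ is tight and $L$ is arbitrary, $1/\kappa_*$ is tight.

Finally, let $3/4<t<1$. The lower bound on $\kappa_*$, \eqref{kkt2} and the second bound in Lemma \ref{emp}(a) give $\|\tilde p_*\|_\sharp\prec1$. Hence $\|\tilde p_*\|_{1,2}\prec N^{1-t}$ by Lemma \ref{ell}. This argument used only that the sample is i.i.d.\ from an interior density. It therefore applies to $\hat p_n$, with $n$ in place of $k$.
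\end{proof}

\subsection{Linearization of NPML-Estimators}

Fix $M>1$, and let $\kappa$ range over the grid $\mathcal K=k^{-1}\mathbb Z\cap[1/M,M]$. The objects defined next depend on $\kappa$. All bounds are uniform over $\mathcal K$, so $\kappa$ may later be chosen at random.

Let $\bar p$ maximize $\int p_*\log p-\frac12\kappa\epsilon^2\|p\|_{t,2}^2$ over $\mathcal P$. A maximizer exists by compactness of $\mathcal P$ in the sup-norm and lower semicontinuity of $\|\cdot\|_{t,2}$. Comparison with $p_*$ gives
\[
c\|\bar p-p_*\|_2^2+\tfrac12\kappa\epsilon^2\|\bar p\|_{t,2}^2\le\tfrac12\kappa\epsilon^2\|p_*\|_{t,2}^2 .
\]
Thus $\|\bar p-p_*\|_{[t]}\le C\epsilon$, and $\bar p$ is interior for large $k$. Consequently
\begin{equation}\label{pop}
\int gp_*/\bar p=\kappa\epsilon^2\langle\bar p,g\rangle_t\qquad(g\in\Hz).
\end{equation}

The inner product
\[
A(f,g)=\int fg\,p_*/\bar p^2+\kappa\epsilon^2\langle f,g\rangle_t
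\]
induces on $\Hz$ a norm equivalent to $\|\cdot\|_{[t]}$, uniformly in $k$. Define $\xi_\theta,y_\theta\in\Hz$ and $q_\theta$ by
\[
A(\xi_\theta,g)=\nu_\theta(g/\bar p),\qquad q_\theta=\bar p+\xi_\theta,\qquad A(y_\theta,g)=-\epsilon^2\langle q_\theta,g\rangle_t\qquad(g\in\Hz).
\]
Here $\xi_\theta$ is the linearized simulation noise, and $y_\theta$ is the first-order response to a change in the multiplier. The latter is linear in $q_\theta$, with $\|y_\theta\|_{[t]}\le C\epsilon\|q_\theta\|_{t,2}$.

For a bounded linear functional $\Lambda$ on $(\Hz,\|\cdot\|_{[t]})$, let $\phi^0\in\Hz$ solve $A(\phi^0,\cdot)=\Lambda$, and put $\phi_\Lambda=\phi^0/\bar p$. Then
\begin{equation}\label{riesz}
\Lambda(\xi_\theta)=\nu_\theta\phi_\Lambda,\qquad\|\phi_\Lambda\|_{[t]}\le C\|\Lambda\| .
\end{equation}
We have
\begin{equation}\label{xi}
\|\xi_\theta\|_{[t]}+\|y_\theta\|_{[t]}\lesssim\epsilon,\qquad\|\xi_\theta\|_\infty\prec\epsilon .
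\end{equation}
The first bound follows from Lemma \ref{emp}(a). For the second, apply \eqref{riesz} and Lemma \ref{emp}(c) to the point evaluations on a polynomially fine grid in $\Omega$. These have norm at most $C\sqrt N$. H\"older continuity of $\xi_\theta$ extends the bound to all of $\Omega$.

\begin{prop}\label{lin}
Let $\delta\le\epsilon\log k$. Let $\alpha$ be a real random variable, possibly depending on $\theta$, with $\alpha\prec N^{-1/2}$. Put
\[
q=q_\theta+\alpha y_\theta,\qquad\check p=q+\vartheta'\dot p_N,\qquad\check\kappa=\kappa+\alpha,\qquad\Delta=\epsilon^2+\epsilon\alpha^2+\sqrt N\delta^2+N^{-s}\delta .
\]
Then
\[
\|\tilde p_\theta-\check p\|_{[t]}+\epsilon|\kappa_\theta-\check\kappa|\prec\Delta+\epsilon\min\Big\{\big|\|q\|_{t,2}^2-D^2\big|,\ |\kappa_\theta-\check\kappa|\Big\}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: $(\check p,\check\kappa)$ nearly solves \eqref{kkt}.}
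Let $z=\check p-\bar p$. By \eqref{scaled}, \eqref{approx} and \eqref{xi}, $\|z\|_\infty+\|z\|_{[t]}\prec\epsilon$. We may thus assume that $\check p$ and $\check\kappa$ are bounded and bounded away from zero.

Let $g\in\Hz$ with $\|g\|_{[t]}\le1$, and expand $1/\check p=1/\bar p-z/\bar p^2+z^2/(\bar p^2\check p)$. By Lemma \ref{emp}(b), $\Pk g^2\lesssim1$ and $\nu_\theta(gz/\bar p^2)\prec\epsilon^2$. Also $\int|gz(p_\theta-p_*)|\le C\|z\|_\infty\delta\prec\epsilon^2$. Therefore
\[
\Pk(g/\check p)=\int gp_\theta/\bar p+\nu_\theta(g/\bar p)-\int gzp_*/\bar p^2+O_\prec(\epsilon^2).
\]
By \eqref{pop} and the definitions of $\xi_\theta$ and $y_\theta$, the residual $\Pk(g/\check p)-\check\kappa\epsilon^2\langle\check p,g\rangle_t$ equals
\begin{align*}
&\int\frac{g\,\{r_\theta+\vartheta'(\dot p-\dot p_N)\}}{\bar p}+\int\frac{g\,\vartheta'\dot p_N\,(\bar p-p_*)}{\bar p^2}\\
&\qquad-\check\kappa\epsilon^2\langle\vartheta'\dot p_N,g\rangle_t-\alpha^2\epsilon^2\langle y_\theta,g\rangle_t+O_\prec(\epsilon^2).
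\end{align*}
The four explicit terms are of order $\sqrt N\delta^2+N^{-s}\delta$, $\epsilon\delta$, $N^{-s}\delta$ and $\epsilon\alpha^2$, respectively. So the residual is $\prec\Delta$.

\emph{Step 2: stability.}
Let $d=\tilde p_\theta-\check p\in\Hz$. Subtracting \eqref{kkt} gives
\begin{equation}\label{stab}
\Pk\frac{gd}{\tilde p_\theta\check p}+\epsilon^2\langle\kappa_\theta\tilde p_\theta-\check\kappa\check p,g\rangle_t\prec\Delta\|g\|_{[t]}\qquad(g\in\Hz).
\end{equation}
We use the two identities
\[
\kappa_\theta\tilde p_\theta-\check\kappa\check p=\check\kappa d+(\kappa_\theta-\check\kappa)\tilde p_\theta=\tfrac12(\kappa_\theta+\check\kappa)d+\tfrac12(\kappa_\theta-\check\kappa)(\tilde p_\theta+\check p).
\]
Put $x_1=\|d\|_{[t]}$, $x_2=\epsilon|\kappa_\theta-\check\kappa|$ and $x_3=\epsilon\big|\|q\|_{t,2}^2-D^2\big|$.

Take $g=\tilde p_\theta-p_*$ in \eqref{stab}, so that $\|g\|_{[t]}\prec\epsilon$. The first identity and \eqref{gap} give
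\begin{equation}\label{x2}
x_2\prec x_1+\Delta .
\end{equation}
Next take $g=d$. By Lemma \ref{emp}(b), $\Pk d^2\ge\zeta\|d\|_2^2-o_P(1)x_1^2$. The second identity and $\|\tilde p_\theta\|_{t,2}=D$ then give
\[
x_1^2\prec\Delta x_1+x_2\,\epsilon\big|D^2-\|\check p\|_{t,2}^2\big|\prec\Delta x_1+x_2\min\{x_1,\ x_3+\Delta\}.
\]
In the last step we compared $\check p$ with $\tilde p_\theta$ and with $q$, using $\epsilon\|\check p-q\|_{t,2}\le C\Delta$.

The first entry of the minimum gives $x_1\prec\Delta+x_2$. The second, with \eqref{x2}, gives $x_1\prec\Delta+x_3$. Together with \eqref{x2}, these bounds prove the claim.
\end{proof}

\subsection{Quadratic Functionals}

Call a map $G(g)=G_0+G_1(g)+G_2(g,g)$ on $\Hz$ a \emph{standard quadratic} if $G_1$ is linear, $G_2$ is symmetric and bilinear, and
\[
|G_0|\le C\epsilon^2,\qquad|G_1(g)|\le C\epsilon\|g\|_{[t]},\qquad|G_2(g_1,g_2)|\le C\|g_1\|_{[t]}\|g_2\|_{[t]} .
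\]
It may depend on $k$, on $\kappa$ and on the data, but not on the $V_i$.

Define $\Phi(x)\in\Hz$ by $A(\Phi(x),g)=g(x)/\bar p(x)$, so that $\|\Phi(x)\|_{[t]}\le C\sqrt N$. With $Y_i(\theta)=\Phi(X_i(\theta))-\int\Phi p_\theta$ we have $\xi_\theta=k^{-1}\sum_iY_i(\theta)$. Put
\[
U_G(\theta)=G_1(\xi_\theta)+k^{-2}\sum_{i\ne j}G_2(Y_i(\theta),Y_j(\theta)).
\]
Let $\bar G$ be the expectation of $G(\xi_*)$ given the data. Then $|\bar G|\le C\epsilon^2$.

\begin{lem}\label{quad}
Let $G$ be a standard quadratic, and let $\delta\le\epsilon\log k$.

(a) $G(\xi_\theta)=\bar G+U_G(\theta)+O_\prec(\epsilon^3)$ and $G(\xi_\theta)-\bar G\prec\epsilon^2N^{-1/2}$.

(b) Suppose that $G(g)=\int g^2f_1+\epsilon^2\langle\bar p+g,(\bar p+g)f_2\rangle_t$, where $\|f_1\|_\infty+\|f_2\|_{t,2}\le C$. If $3/4<t<1$, suppose also that $\|f_2\|_{1,2}\prec N^{1-t}$. Then, for any $N_0\in[1,N]$,
\[
G(\xi_\theta)-G(\xi_*)\prec k^{-1/2}w(\delta^\gamma)+\epsilon^3 .
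\]
\end{lem}

\begin{proof}
Condition on the data. It suffices to prove the bounds with overwhelming probability for fixed $\theta$ and $\kappa$. The discretization in Appendix \ref{appA} then makes them uniform.

The variables $G_2(Y_i(\theta),Y_i(\theta))$ are bounded by $CN$. Their mean depends on $\theta$ only through $p_\theta$, and differs from its value at $\theta_*$ by at most $CN\|p_\theta-p_*\|_1\le CN\delta$. Hoeffding's inequality now gives the first claim in (a), because $Nk^{-3/2}+N\delta/k\prec\epsilon^3$.

For the off-diagonal sums we use Theorem 1 of de la Pe\~na and Montgomery-Smith (1995). It states that for any kernel $H$ and an independent copy $(V_j')$ of $(V_j)$,
\[
\Pr\Big(\Big|\sum_{i\ne j}H(V_i,V_j)\Big|\ge x\Big)\le C\Pr\Big(C\Big|\sum_{i\ne j}H(V_i,V_j')\Big|\ge x\Big),
\]
with a universal constant $C$. In our decoupled sums the terms with $i=j$ are centered. By Hoeffding's inequality they can be added at a cost of $O_\prec(\epsilon^3)$.

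Let $\xi_\theta'$ be computed from the copy. The quadratic parts of $U_G(\theta)$ and of $U_G(\theta)-U_G(\theta_*)$ may thus be replaced by
\[
G_2(\xi_\theta,\xi_\theta')\qquad\text{and}\qquad G_2(\xi_\theta-\xi_*,\ \xi_\theta'+\xi_*'),
\]
where the second uses the symmetry of $G_2$. Condition on the copy. By \eqref{riesz}, these terms have the form $\nu_\theta\phi_\Lambda$ and $(\nu_\theta-\nu_*)\phi_\Lambda$, with $\|\phi_\Lambda\|_{[t]}\prec\epsilon$. The same is true of the linear parts, with $\Lambda=G_1$. Lemma \ref{emp}(c) gives $U_G(\theta)\prec\epsilon k^{-1/2}=\epsilon^2N^{-1/2}$. Since $\epsilon\le N^{-1/2}$, this proves (a).

Part (b) follows from \eqref{incr} with $N_0=N$, because $k^{-1}N^{1/2-t}\le\epsilon^3$. It remains to check that $\|\phi_\Lambda\|_{1,2}\prec N^{1-t}$ when $3/4<t<1$. For $g\in\Hz$,
\[
\kappa\epsilon^2\langle\bar p,g\rangle_t=\int g(p_*-\bar p)/\bar p,\qquad\kappa\epsilon^2\langle\xi_\theta,g\rangle_t=\nu_\theta(g/\bar p)-\int\xi_\theta gp_*/\bar p^2 .
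\]
Hence, by Lemma \ref{emp}(a),
\begin{equation}\label{sharpnorm}
\|\bar p\|_\sharp\le C,\qquad\|\xi_\theta\|_\sharp\prec1 .
\end{equation}
Both relevant functionals have the form
\[
\Lambda(g)=\int Fg+\epsilon^2\langle g,qf_2\rangle_t+\epsilon^2\langle q,gf_2\rangle_t .
\]
For the linear part, $q=\bar p$ and $F=0$. For the quadratic part, $q=(\xi_\theta'+\xi_*')/2$ and $F=2qf_1$. In both cases $\|F\|_2\prec\epsilon$ and $\|q\|_\sharp\prec1$. The equation $A(\phi^0,g)=\Lambda(g)$ reads
\[
\epsilon^2\langle\kappa\phi^0-qf_2,g\rangle_t=\int(F-\phi^0p_*/\bar p^2)g+\epsilon^2\langle q,gf_2\rangle_t\prec\epsilon\|g\|_{[r]} .
\]
So $\|\kappa\phi^0-qf_2\|_\sharp\prec1$. Apply Lemma \ref{ell} to this function, to $q$ and to $\bar p$. All functions involved have sup-norm $\prec1$, so the product rule gives $\|\phi^0/\bar p\|_{1,2}\prec N^{1-t}$.
\end{proof}

\section{Simulation-Based Minimum Distance Estimators}\label{smd}

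\subsection{Expansion of the Objective Function}

Put $a_n^2=1/n+1/k$ and
\[
S(\theta)=\int(p_*+e_\theta)^2/\hat p_n,\qquad\Xi=(\mathbb P_n-\mathbb P)(p_*\dot p/\pd^2)-\nu_*(\dot p/\pd).
\]
We say that a statement holds \emph{locally uniformly} if it holds uniformly over every sequence of balls around $\theta_*$ whose radii tend to zero.

\begin{lem}\label{expand}
Locally uniformly,
\[
\Qnk(\theta)-\Qnk(\theta_*)=\vartheta'J\vartheta-2\vartheta'\Xi+S(\theta)-S(\theta_*)+o_P(\delta^2+a_n^2).
\]
\end{lem}

\begin{proof}
Since $\Qnk(\theta)=\int\tilde p_\theta^2/\hat p_n-1$, the left-hand side equals
\[
\int(p_\theta^2-p_*^2)/\hat p_n+2\int e_\theta(p_\theta-p_*)/\hat p_n+S(\theta)-S(\theta_*).
\]
By P(ii) and $\|\hat p_n-\pd\|_\infty=o_P(1)$, the first term is $2\vartheta'\int p_*\dot p/\hat p_n+\vartheta'J\vartheta+o_P(\delta^2)$. As $\theta_*$ minimizes $Q$, we have $\int p_*\dot p/\pd=0$. Expanding $1/\hat p_n$ and using Proposition \ref{known}(b),(c) gives
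\[
\int p_*\dot p/\hat p_n=-(\mathbb P_n-\mathbb P)(p_*\dot p/\pd^2)+o_P(n^{-1/2}).
\]

In the second term, $r_\theta$ contributes at most $C\|e_\theta\|_\infty\delta^2=o_P(\delta^2)$. By \eqref{approx} and Proposition \ref{mult},
\[
\int e_\theta\dot p/\hat p_n=\nu_\theta(\dot p_N/\hat p_n)+O_P\big((\epsilon+\delta)N^{-s}\big),
\]
and $\epsilon N^{-s}=o(k^{-1/2})$. The functions $\dot p_N/\hat p_n$ are bounded in $\W^s$ and converge to $\dot p/\pd$ in $L^2$, in probability. Asymptotic equicontinuity, from Proposition \ref{known}(d), and continuity of $\rho$ in $\theta$ give $\nu_\theta(\dot p_N/\hat p_n)=\nu_*(\dot p/\pd)+o_P(k^{-1/2})$ locally uniformly.
\end{proof}

It remains to study $S$. Part (a) of the next proposition will give asymptotic normality, and part (b) will give the counterexamples.

\begin{prop}\label{noise}
Let $N_0=\min(n,k)^u$ if the model is correctly specified, and $N_0=1$ otherwise. If $t<1$, assume $k\ge n$. Put $f=\bar p/\hat p_n$.

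(a) Uniformly in $\theta\in B$,
\[
S(\theta)-S(\theta_*)=O_\prec\big(k^{-1/2}w(\delta^\gamma)+\epsilon^3+k^{-1}N_0^{1/2-t}\big)+o_P(\delta^2+k^{-1}).
\]
If $t>1$, the same bound with $N_0=\min(n,k)^u$ holds for $S(\theta)-S(\theta_*)-2(\nu_\theta-\nu_*)(p_*/\pd)$, whether or not the model is correctly specified.

(b) For suitable $M$ there are a non-random $\kappa\in\mathcal K$ and a standard quadratic $G$ such that, uniformly over $\delta\le\epsilon\log k$,
\[
S(\theta)-S(\theta_*)=2(\nu_\theta-\nu_*)f+U_G(\theta)-U_G(\theta_*)+O_\prec(\epsilon^3+k^{-1})+o_P(\delta^2).
\]
For $\delta>\epsilon\log k$ the same holds with $G=0$.
\end{prop}

\begin{proof}
\emph{Step 1: large $\delta$.}
By Proposition \ref{mult},
\[
S(\theta)-S(\theta_*)=2(\nu_\theta-\nu_*)(p_*/\hat p_n)+O_P(\epsilon^2+\epsilon\delta).
\]
By Lemma \ref{emp}(a), we may replace $p_*$ by $\bar p$ here. Hence
\begin{equation}\label{far}
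S(\theta)-S(\theta_*)=2(\nu_\theta-\nu_*)f+o_P(\delta^2)\qquad\text{for }\delta>\epsilon\log k .
\end{equation}

\emph{Step 2: small $\delta$.}
Let $\delta\le\epsilon\log k$, and let $\alpha$, $q$ and $\Delta$ be as in Proposition \ref{lin}. Put $\Delta'=\Delta+\epsilon\big|\|q\|_{t,2}^2-D^2\big|$ and $p^\circ=p_*+e_\theta$. Below, ``const'' denotes terms that do not depend on $\theta$. We have
\[
S(\theta)=\text{const}+\int(p^\circ-\bar p)^2/\hat p_n+2\int e_\theta f .
\]
Now $p^\circ-q=(\tilde p_\theta-\check p)+\vartheta'(\dot p_N-\dot p)-r_\theta$. The function $p^\circ+q-2\bar p$ has $L^2$-norm $\prec\epsilon$ and sup-norm $\prec\sqrt N\epsilon$. So replacing $p^\circ$ by $q$ in the first integral costs $O_\prec(\epsilon\Delta')$.

To the second integral apply \eqref{exact}. Replace there $\int f\tilde p_\theta$ by $\int f\bar p$, then $\kappa_\theta$ by $\kappa+\alpha$, and then $\tilde p_\theta$ by $q$. The first replacement costs $O_\prec(\epsilon^3)$. The other two cost $O_\prec(\epsilon\Delta')$ by Proposition \ref{lin} and \eqref{approx}. Put
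\[
\Gamma(q,\kappa')=\int(q-\bar p)^2/\hat p_n-2\kappa'\epsilon^2\Big\langle q,\ q\Big(f-\int f\bar p\Big)\Big\rangle_t .
\]
Since $\epsilon(\sqrt N\delta^2+N^{-s}\delta)\le2N^{1/2-s}(\delta^2+k^{-1})$ and $s>1/2$, we obtain
\begin{equation}\label{S}
\begin{split}
S(\theta)={}&\text{const}+2\nu_\theta f+\Gamma(q,\kappa+\alpha)\\
&+O_\prec\Big(\epsilon^3+\epsilon^2\alpha^2+\epsilon^2\big|\|q\|_{t,2}^2-D^2\big|\Big)+o_P(\delta^2+k^{-1}).
\end{split}
\end{equation}

\emph{Step 3: proof of (a).}
By Proposition \ref{mult}, it suffices to work on the event $\kappa_*\in[1/M,M]$ for fixed $M$. Let $\kappa$ be a grid point nearest to $\kappa_*$, and let $\alpha=0$. Proposition \ref{lin} at $\theta_*$ gives
\begin{equation}\label{anchor}
\|\tilde p_*-q_*\|_{[t]}\prec\epsilon^2,\qquad\text{hence}\qquad\|q_*\|_{t,2}^2-D^2\prec\epsilon .
\end{equation}
If $3/4<t<1$, then $\|f\|_{1,2}\prec N^{1-t}$, by Proposition \ref{mult}, \eqref{sharpnorm} and Lemma \ref{ell}. So Lemma \ref{quad}(b) applies to both $\epsilon^2\|q_\theta\|_{t,2}^2$ and $\Gamma(q_\theta,\kappa)$. Insert the resulting bounds and \eqref{anchor} in \eqref{S}. Together with \eqref{far}, this gives, on all of $B$,
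\[
S(\theta)-S(\theta_*)=2(\nu_\theta-\nu_*)f+O_\prec\big(k^{-1/2}w(\delta^\gamma)+\epsilon^3\big)+o_P(\delta^2+k^{-1}),
\]
for any $N_0\le N$.

The function $f-1$ satisfies \eqref{reg} with the stated $N_0$, and $\nu_\theta$ vanishes on constants. So \eqref{incr} proves the first claim. For $t>1$, the function $f-p_*/\pd$ satisfies \eqref{reg} with $N_0=\min(n,k)^u$. This proves the second.

\emph{Step 4: proof of (b).}
Fix $M$ such that $\Pr(\kappa_*\in[1/M,M])\ge1/2$ for large $k$. Let $\kappa\in\mathcal K$ minimize the non-random quantity $\big|\E\|q_*\|_{t,2}^2-D^2\big|$. By \eqref{anchor} and Lemma \ref{quad}(a), applied at the random grid point of Step 3, the minimum is $\prec N^{-1/2}$. With this $\kappa$, Lemma \ref{quad}(a) gives $\|q_\theta\|_{t,2}^2-D^2\prec N^{-1/2}$.

The quantity $A(y_\theta,y_\theta)=-\epsilon^2\langle q_\theta,y_\theta\rangle_t$ is a standard quadratic in $\xi_\theta$. Hence
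\[
\langle q_\theta,y_\theta\rangle_t=-\beta+O_\prec(N^{-1/2})
\]
for a bounded non-random sequence $\beta$. This sequence is bounded away from zero. Indeed, $g=q_*-p_*$ satisfies $\|g\|_{[t]}\lesssim\epsilon$, and $|A(y_*,g)|\ge\epsilon^2(c_*-o_P(1))$ as in \eqref{gap}. By the Cauchy--Schwarz inequality, $\epsilon^2/A(y_*,y_*)$ is therefore tight.

Choose $\alpha=(\|q_\theta\|_{t,2}^2-D^2)/(2\beta)$. Then $\alpha\prec N^{-1/2}$, and
\[
\|q\|_{t,2}^2-D^2=2\alpha\big(\beta+\langle q_\theta,y_\theta\rangle_t\big)+\alpha^2\|y_\theta\|_{t,2}^2\prec1/N .
\]
As $\epsilon^2/N=1/k$, the $O_\prec$-term in \eqref{S} is $O_\prec(\epsilon^3+k^{-1})$.

The expression $\Gamma(q_\theta+\alpha y_\theta,\kappa+\alpha)$ is a cubic polynomial in $\alpha$ with coefficients $\lesssim\epsilon^2$. Since $y_\theta$ is linear in $q_\theta$, the coefficient of $\alpha$ is a standard quadratic $\Gamma_1(\xi_\theta)$. By Lemma \ref{quad}(a),
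\[
\Gamma(q,\kappa+\alpha)=\Gamma(q_\theta,\kappa)+\alpha\bar\Gamma_1+O_\prec(k^{-1}).
\]
Now apply Lemma \ref{quad}(a) to the standard quadratic
\[
G(g)=\Gamma(\bar p+g,\kappa)+\bar\Gamma_1\|\bar p+g\|_{t,2}^2/(2\beta).
\]
With \eqref{S} and \eqref{far}, this proves (b).
\end{proof}

\subsection{Asymptotic Normality of SMD-Estimators}

Let $I$ be the covariance matrix of $p_*\dot p/\pd^2$ under $\mathbb P$. Under correct specification, $I=J=\int\dot p\dot p'/p_*$ is the Fisher information.

\begin{thm}\label{main}
Let Assumptions D, P and R($\gamma$) hold, with $0\le\gamma\le1$.

(a) Let $k\ge n^b$. Suppose that $b>\bmis$, or that the model is correctly specified and $b>\bc$. Then
\begin{equation}\label{clt}
\sqrt n(\hat\theta_{n,k}-\theta_*)\rightsquigarrow\mathcal N(0,J^{-1}IJ^{-1}).
\end{equation}
Even under R(0) and misspecification, there is a $b<2$, depending on $t$, $\gamma_0$ and $a$, such that \eqref{clt} holds for $k\ge n^b$.

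(b) Suppose that the model is correctly specified and $\gamma(2t+1)>3$. Then, for every sequence $k\to\infty$,
\[
(1/n+1/k)^{-1/2}(\hat\theta_{n,k}-\theta_*)\rightsquigarrow\mathcal N(0,I^{-1}).
\]

(c) Suppose that $t>1$ and $\gamma=1$. The model may be misspecified. Then \eqref{clt} holds whenever $k/n\to\infty$. Suppose in addition that $\rho(v,\cdot)$ is differentiable at $\theta_*$ for $\mu$-almost every $v$, with gradient $\dot\rho(v)$. If $k/n\to\lambda\in(0,\infty)$, then \eqref{clt} holds with $I+\tilde I/\lambda$ in place of $I$. Here $\tilde I$ is the covariance matrix under $\mu$ of
\[
(\dot p/\pd)(\rho_*)+\big(\partial_x(p_*/\pd)\big)(\rho_*)\,\dot\rho .
\]
\end{thm}

\begin{proof}
Suppose that, locally uniformly,
\begin{equation}\label{goal}
S(\theta)-S(\theta_*)=o_P(\delta^2+a_n^2).
\end{equation}
We have $\Xi=O_P(a_n)$. Consistency, Lemma \ref{expand} and $\Qnk(\hat\theta_{n,k})\le\Qnk(\theta_*)$ then give $\hat\theta_{n,k}-\theta_*=O_P(a_n)$. Comparing with $\Qnk(\theta_*+J^{-1}\Xi)$ and completing the square gives
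\[
\hat\theta_{n,k}-\theta_*=J^{-1}\Xi+o_P(a_n).
\]
The central limit theorem applies to the two independent terms of $\Xi$. So for (a) and (b) it suffices to prove \eqref{goal}.

By the monotonicity properties of $w$, we have $w(\delta^\gamma)\le\max(1,\delta/a_n)\,w(a_n^\gamma)$. By Proposition \ref{noise}(a), \eqref{goal} therefore follows if, for some $\eta>0$,
\begin{equation}\label{check}
k^\eta\big(k^{-1/2}w(a_n^\gamma)+\epsilon^3+k^{-1}N_0^{1/2-t}\big)=o(a_n^2).
\end{equation}
The term $\epsilon^3=k^{-1}N^{1-t}$ needs no separate condition. For $t>1$ it is smaller than $1/k$ by a power of $k$. For $t\le1$, \eqref{w} and $Nk^{-1/2}\le1$ give
\begin{equation}\label{cube}
\epsilon^3\le k^{-1/2}w(h)\qquad\text{for }h\ge k^{-1/2}.
\end{equation}

(a) Here $b>1$. So $a_n^2\sim1/n$, and the last term in \eqref{check} is negligible. The table lists the entries of the minimum defining $w(n^{-\gamma/2})$. For each, it gives the value of $b$ above which $k^{\eta-1/2}$ times the entry is $o(1/n)$ for some $\eta>0$.
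\[
\begin{array}{c|cccc}
&N_0^{-t}&N_0^{1-t}n^{-\gamma/2}&n^{-\gamma t/2}&N^{1-t}n^{-\gamma/2}\\\hline
N_0=n^u&1+u&1+3u-\gamma&2-\gamma t&(2-\gamma)/(2-3u)\\
N_0=1&2&2-\gamma&2-\gamma t&(2-\gamma)/(2-3u)
\end{array}
\]
For $t<1$, the value in the last column is smaller than that in the third if and only if $\gamma>4/(4t+1)$. This cannot happen when $t\le3/4$. So \eqref{check} holds for $b>\bc$ in the first row and for $b>\bmis$ in the second. Note that $\bc\le\bmis$.

For the last claim of (a), let $b>\max\{2-c_0,\ 1+1/(2t)\}$, with $c_0$ from Lemma \ref{emp}(d). Then $\epsilon^2=o(1/n)$. Step 1 of the proof of Proposition \ref{noise} and Lemma \ref{emp}(c),(d) give
\[
S(\theta)-S(\theta_*)=O_\prec(k^{-1/2}\delta^{c_0}+k^{-1})+O_P(\epsilon^2+\epsilon\delta),
\]
which implies \eqref{goal}.

(b) Here $t>1$. With $n_0=\min(n,k)$, the first term in \eqref{check} is at most $Cn_0^{\eta-1+(3u-\gamma)/2}$. This is $o(1/n_0)$ for small $\eta$. The last term is at most $n_0^{\eta-1-u(t-1/2)}$, which is also $o(1/n_0)$.

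(c) Put $f_*=p_*/\pd$. The second claim of Proposition \ref{noise}(a) and the computation in (b) give
\[
S(\theta)-S(\theta_*)=2(\nu_\theta-\nu_*)f_*+o_P(\delta^2+a_n^2).
\]
Since $t>1$, $\partial_xf_*$ belongs to $L^q$ for some $q>2$. So does its uncentered Hardy--Littlewood maximal function $\mathcal M$, and $|f_*(x)-f_*(y)|\le|x-y|\mathcal M(x)$. Hence, for every $\theta$,
\[
\sup_{\|\theta'-\theta\|\le h}|f_*(\rho_{\theta'})-f_*(\rho_\theta)|\le hR\,\mathcal M(\rho_\theta).
\]
By H\"older's inequality, the right-hand side has $L^2(\mu)$-norm at most $Ch$.

The class $\{f_*(\rho_\theta)-f_*(\rho_*):\delta\le h\}$ thus has an envelope of norm at most $Ch$. Its bracketing number at size $x$ is at most $(1+Ch/x)^m$. The expected supremum of an empirical process is bounded by a constant times the bracketing integral up to the norm of the envelope (van der Vaart, 1998, Corollary 19.35). This gives
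\[
\E\sup_{\delta\le h}|(\nu_\theta-\nu_*)f_*|\le Chk^{-1/2}.
\]
Summing over $h=2^ia_n$ shows that $(\nu_\theta-\nu_*)f_*\lesssim(k^{-1/2}/a_n)(\delta^2+a_n^2)$. This proves \eqref{goal} when $k/n\to\infty$.

In the differentiable case, subtract $\vartheta'(\partial_xf_*)(\rho_*)\dot\rho$ from each member of the class. The bracketing bound remains valid. The envelope now has norm $o(h)$ by dominated convergence, since $f_*$ is differentiable almost everywhere and $\rho_*$ has a density. The same argument gives, locally uniformly,
\[
(\nu_\theta-\nu_*)f_*=\vartheta'(\mu_k-\mu)\big((\partial_xf_*)(\rho_*)\dot\rho\big)+o_P(\delta^2+a_n^2).
\]
Absorb the linear term in $\Xi$ and conclude as at the start of the proof.
\end{proof}

\subsection{Sharpness of the Exponents}

\begin{thm}\label{sharp}
Let $t,\zeta,D$ be as in Section \ref{frame}, let $0\le\gamma\le1$, and let $k=\lceil n^b\rceil$.

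(a) If $1<b<\bc$, there is a correctly specified one-parameter model that satisfies Assumptions D, P and R($\gamma$), with bounded $R$, and for which $\sqrt n(\hat\theta_{n,k}-\theta_*)$ is not bounded in probability.

(b) If $1<b<\bmis$, there is a misspecified model with the same properties.
\end{thm}

\begin{proof}
We take $\Omega=(0,1)$; for other intervals, transport the construction by an affine map. As before, $\zeta$ may be taken positive. Let $N_0=n^u$ in case (a) and $N_0=1$ in case (b).

A larger H\"older exponent implies a smaller one. The exponents $\bc$ and $\bmis$ are continuous in $\gamma$, and $\bc=1+u$ for $\gamma\le2u$. So we may assume $\gamma>2u$ in case (a) and $\gamma>0$ in case (b). Then $n^{-\gamma/2}\le n^{-c}/N_0$.

\emph{Step 1: the model.}
Let $\psi\ne0$ be smooth, with compact support in $(0,1)$ and integral zero. For $i\ge3$, let $L_i$ be the set of the $2^{i-3}$ integers $l$ for which $\Omega_{il}=(l2^{-i},(l+1)2^{-i})$ lies in $\Omega_0=(3/8,1/2)$. For signs $\varsigma_{il}$, to be chosen in Step 3, put
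\[
p_\theta(x)=1+\theta\psi(4x)+\sum_{i\ge3}\tau_i\sum_{l\in L_i}\varsigma_{il}\psi(2^ix-l),\qquad\tau_i=c_1i^{-2}2^{-it},\qquad|\theta|\le c_1 .
\]
The inner sum has $\W^t$-norm at most $C2^{it}$. For small $c_1$, all $p_\theta$ are therefore interior and lie within $1/100$ of $1$.

Let $\pd=p_0$ in case (a) and $\pd=1$ in case (b). In both cases $Q(\theta)=Q(0)+\theta^2\|\psi(4\,\cdot)\|_2^2$. So D and P hold, with $\theta_*=0$.

Let $v=(v_1,v_2)$ be uniform on $(0,1)^2$. Rotate the disc of radius $2/5$ about $(1/2,1/2)$ through the angle $h$, leaving all other points fixed. Let $\pi_h(v)$ be the first coordinate of the image of $v$. It is uniform on $(0,1)$ and Lipschitz in $h$. With $F_\theta$ the distribution function of $p_\theta$, put
\[
\rho(v,\theta)=F_\theta^{-1}(\pi_h(v)),\qquad h=\operatorname{sign}(\theta)|\theta|^\gamma .
\]
Since $F_\theta^{-1}(x)$ is Lipschitz in $(\theta,x)$, Assumption R($\gamma$) holds with bounded $R$.

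Write $\nabla_\ell\phi=\phi(\cdot+\ell)-\phi$. We claim that for bounded measurable $\phi$, small $\theta>0$ and $0<\ell\le1/8$,
\begin{equation}\label{varlow}
\Var_\mu\big(\phi(\rho_\theta)-\phi(\rho_0)\big)\ge c\min(1,\theta^\gamma/\ell)^2\,\|\nabla_\ell\phi\|_{L^2(\Omega_0)}^2 .
\end{equation}
To see this, condition on $v_1$, which determines $\rho_0$. Inside the disc,
\[
\pi_h(v)=\tfrac12+(v_1-\tfrac12)\cos h-(v_2-\tfrac12)\sin h .
\]
If $|v_1-1/2|\le1/4$ and $h$ is small, the conditional law of $\pi_h$ therefore dominates $h^{-1}$ times Lebesgue measure on $[v_1-h/5,v_1+h/5]$. Write the conditional variance as half the expected squared difference of two independent copies, integrate over $v_1$, and change variables by $F_\theta$. The left-hand side of \eqref{varlow} is then at least
\[
\frac ch\iint_{x,y\in[1/3,2/3],\ |x-y|\le h/6}(\phi(x)-\phi(y))^2\,dx\,dy .
\]
For $0<h'\le h/12$, this is at least $c\int_{3/8}^{5/8}(\nabla_{h'}\phi)^2$. Indeed, compare both $\phi(x)$ and $\phi(x+h')$ with $\phi(y)$, and average over $y\in[x,x+h/12]$. Finally, split a shift by $\ell$ into $\lceil12\ell/h\rceil$ equal steps and use the triangle inequality. This proves \eqref{varlow}.

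\emph{Step 2: the scales.}
Define $\delta_n>0$ by $k^{-1/2}w(\delta_n^\gamma)=\delta_n^2$. Then $\delta_n\to0$. The table in the proof of Theorem \ref{main} gives $k^{-1/2}w(n^{-\gamma/2})\ge n^{-1+c}$ for large $n$. Hence $\delta_n^2\ge n^{-1+c}$.

We have $w(Lh)\ge\sqrt L\,w(h)$ whenever $L\ge1$ and $Lh\le1/N_0$. Since $n^{-\gamma/2}\le n^{-c}\min(\delta_n^\gamma,1/N_0)$, it follows that $w(n^{-\gamma/2})\le n^{-c}w(\delta_n^\gamma)$. Using \eqref{cube} for $t\le1$, we find $\eta>0$ such that, for large $n$,
\begin{equation}\label{small}
k^{-1/2}w(n^{-\gamma/2})+\epsilon^3+1/n\le n^{-2\eta}\delta_n^2 .
\end{equation}
Put $\theta_n=n^{-\eta}\delta_n$ and $\sigma_n=n^{-3\eta/2}\delta_n^2$.

At $h=\delta_n^\gamma$ we have
\begin{equation}\label{freq}
w(h)=\max_{N_0\le j\le N}j^{-t}\min(1,jh).
\end{equation}
For $t>3/4$ this holds for every $h$. For $t\le3/4$ it holds when $h\ge1/N$. In that case $k^{-1/2}w(1/N)=N^{-2t-1/2}\ge N^{-2/\gamma}$, so indeed $\delta_n^\gamma\ge1/N$.

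Move a maximizing $j$ in \eqref{freq} to a nearest power $2^i$ in $[N_0n^{\eta'},Nn^{-\eta'}]$. This changes the maximized expression by a factor of at most $Cn^{(t+1)\eta'}$. For small $\eta'>0$ we obtain $i=i(n)$ such that, with $\ell=2^{-i}$,
\begin{equation}\label{level}
k^{-1/2}\tau_i\min(1,\theta_n^\gamma/\ell)\ge\sigma_n\ \text{ for large }n,\qquad\epsilon=o(\tau_i).
\end{equation}
In case (a) we also have $n\tau_i^2\ell\to0$.

\emph{Step 3: choice of the signs.}
We use the hypercube argument of Assouad (1983). Let the signs be independent and uniform. Flipping $\varsigma_{il}$ leaves $p_0(x+\ell)$ unchanged for $x\in\Omega_{il}$. It therefore changes $\nabla_\ell\log p_0$ by at least $2c_2\tau_i\sqrt\ell$ in $L^2(\Omega_{il})$, for some $c_2>0$. So for every data set, at least one of the two values of $\varsigma_{il}$ satisfies
\begin{equation}\label{cell}
\|\nabla_\ell\log(p_0/\hat p_n)\|_{L^2(\Omega_{il})}\ge c_2\tau_i\sqrt\ell .
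\end{equation}
In case (a) the flip changes the law of the data by at most $C(n\tau_i^2\ell)^{1/2}=o(1)$ in total variation. In case (b) it does not change that law.

Averaged over the signs, \eqref{cell} thus has probability at least $1/4$ for large $n$. Let $E_n$ be the event that it holds for at least one eighth of the $l\in L_i$. Then $E_n$ has averaged probability at least $1/8$. By Fatou's lemma, $\limsup_n\Pr(E_n)>0$ for a set of sign sequences of positive measure.

Given the signs at all other levels, at most one pattern at level $i$ makes $p_0=1$. So $p_0\ne1$ for almost all signs, and the model in case (b) is then misspecified. Fix signs with both properties. On $E_n$,
\begin{equation}\label{rough}
\|\nabla_\ell(p_0/\hat p_n)\|_{L^2(\Omega_0)}\ge c\tau_i .
\end{equation}

\emph{Step 4: the minimum is often attained far from $\theta_*$.}
By Lemma \ref{expand}, Proposition \ref{noise}(a) and \eqref{small}, for every fixed $L$,
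\begin{equation}\label{flat}
\sup_{|\theta|\le L/\sqrt n}|\Qnk(\theta)-\Qnk(0)|=o_P(\sigma_n).
\end{equation}
Since $\theta_n^2=o(\sigma_n)$, Proposition \ref{noise}(b) and \eqref{riesz} give
\begin{equation}\label{Z}
\Qnk(\theta_n)-\Qnk(0)=Z+o_P(\sigma_n),\qquad Z=(\nu_{\theta_n}-\nu_0)\phi+\sum_{j\ne j'}H(V_j,V_{j'}).
\end{equation}
Here $\phi=2f+\phi_{G_1}$ and $H$ depend on the data but not on the $V_j$. We have $\|\phi\|_\infty\le C$ and $\|\phi-2p_0/\hat p_n\|_2\le C\epsilon$. The kernel $H$ is symmetric, is centered in each argument, and satisfies $|H|\le CN/k^2$.

Condition on data in $E_n$. Then $\E Z=0$, and the two parts of $Z$ are orthogonal. By \eqref{varlow}, \eqref{level} and \eqref{rough},
\[
\sigma:=(\E Z^2)^{1/2}\ge c\sigma_n\ge1/k\qquad\text{for large }n.
\]
The linear part has fourth moment at most $3\sigma^4+Ck^{-2}\sigma^2$.

In the fourth moment of the other part, a product contributes only if every index occurs in at least two of its factors. Such products with four distinct indices have mean at most $(\E H^2)^2$, by the Cauchy--Schwarz inequality. The $O(k^3)$ remaining products have mean at most $\|H\|_\infty^2\E H^2$. Since $k^2\E H^2\le\sigma^2$ and $N^2\le k$, we conclude that $\E Z^4\le C\sigma^4$.

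H\"older's inequality now gives $\E Z^-=\frac12\E|Z|\ge c\sigma$. The Paley--Zygmund inequality then gives $\Pr(Z\le-c\sigma)\ge c$. By \eqref{flat} and \eqref{Z},
\[
\limsup_n\Pr\big(\sqrt n|\hat\theta_{n,k}|>L\big)\ge c\limsup_n\Pr(E_n)>0 .
\]
The right-hand side does not depend on $L$.
\end{proof}

\begin{remark}
(i) Formula \eqref{freq} explains the exponents. A component of $\bar p/\hat p_n$ at frequency $j$ can have size about $j^{-t}$. It then adds noise of size $k^{-1/2}j^{-t}\min(1,j\delta^\gamma)$ to the objective function. Correct specification suppresses the frequencies below $n^u$. The exponents result from comparing this noise with $\delta^2$ at $\delta=n^{-1/2}$.

(ii) For small $c_1$, the models of Theorem \ref{sharp} satisfy all hypotheses of Theorem 25(ii) of GP except the one on $k$. Thus their exponent $2$ cannot be lowered simultaneously for all misspecified models. By Theorem \ref{main}(a), it can be lowered for each individual one.

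(iii) Two cases are left open. Outside Theorem \ref{main}(b),(c), we do not decide what happens at the critical exponent itself. We also do not treat misspecified models in which $p_*$ is not interior. For these, the condition $k/n^{2+1/t}\to\infty$ of GP is not improved here.
\end{remark}

\appendix

\section{Appendix: Proof of Lemma \ref{emp}}\label{appA}

\emph{Discretization.}
Fix $0<\alpha_0<\min(t-1/2,\,1,\,a/2)$, and put $c_0=\alpha_0\gamma_0$. The H\"older embedding gives
\begin{equation}\label{holder}
|g(\rho_\theta)-g(\rho_{\theta'})|\le C\|g\|_{t,2}R^{\alpha_0}\|\theta-\theta'\|^{c_0},\qquad R^{\alpha_0}\in L^2(\mu).
\end{equation}
This proves the first claim in (d).

Round each coordinate of $\vartheta$ towards zero to a multiple of $k^{-K}$. This gives polynomially many points $\theta'\in B$, and does not increase $\delta$. By \eqref{holder}, the dual $\|\cdot\|_{[t]}$-norm of $\nu_\theta-\nu_{\theta'}$ is at most
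\[
C\epsilon^{-1}k^{-Kc_0}(\mu_k+\mu)R^{\alpha_0}\lesssim k^{1-Kc_0}.
\]
The same bound holds for $k^{-1}\sum_i\|Y_i(\theta)-Y_i(\theta')\|_{[t]}$. With a smaller $c_0$, it also holds for the dual $\|\cdot\|_{[r]}$-norm.

For large $K$ these errors are negligible in Lemmas \ref{emp} and \ref{quad}. So it suffices to prove each bound written with $\prec$ for fixed $\theta$, with overwhelming probability.

\emph{Part (a).}
If $\|g\|_{[t]}\le1$, then $\|\epsilon g\|_{t,2}\le1$ and $\|\epsilon g(\rho_\theta)\|_{L^2(\mu)}\le C\epsilon$. By Proposition \ref{known}(d), the bracketing integral of this uniformly bounded class up to $C\epsilon$ is
\[
\mathcal J\le C\epsilon^{1-1/(2t)}=C\epsilon^2\sqrt k .
\]
Lemma 3.4.2 of van der Vaart and Wellner (1996) bounds the expected supremum of $\sqrt k|\nu_\theta(\epsilon g)|$ by $C\mathcal J\{1+\mathcal J/(\epsilon^2\sqrt k)\}$. This proves the first claim.

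For the second, view $\nu_\theta$ as an element of the Hilbert space dual to $(\W^r,\|\cdot\|_{[r]})$. By \eqref{scaled}, it is the mean of $k$ independent centered elements of norm at most $C\sqrt N$. Its expected norm is thus at most $C\epsilon$. The bounded differences inequality gives the tail bound.

\emph{Part (b).}
Let $K_x$ represent evaluation at $x$ in $(\W^t,\|\cdot\|_{[t]})$, so that $\|K_x\|_{[t]}^2\le CN$. Let $\Pi$ be the orthogonal projection onto the span of the $K_x$, with $x$ in a grid of mesh $k^{-K}$. If $\|g\|_{[t]}\le1$, then $g-\Pi g$ vanishes on the grid and has $\W^t$-norm at most $1/\epsilon$. For large $K$, its sup-norm is therefore at most $k^{-2}$.

It thus suffices to bound the operator norm of the centered mean of the matrices $\Pi K_{X_i(\theta)}\otimes\Pi K_{X_i(\theta)}$. They have polynomial dimension and norm at most $CN$. Their expectation has norm at most $\|p_\theta\|_\infty$, so their expected square has norm at most $CN$.

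We apply the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $d\times d$ matrices $T_i$ with $\|T_i\|\le L$ and $\|\sum_i\E T_i^2\|\le\sigma^2$, it states that
\[
\Pr\Big(\Big\|\sum_iT_i\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2}{2\sigma^2+2Lx/3}\Big).
\]
This gives the bound $O_\prec(\sqrt{N/k}+N/k)=O_\prec(\epsilon)$.

\emph{Part (c).}
Both claims follow from the scalar Bernstein inequality. In the first, use $k^{-1}\|g\|_\infty\le Ck^{-1/2}\|g\|_{[t]}$.

\emph{Part (d).}
The densities $p_\theta$ are uniformly bounded, so $\omega_g(\delta)\le C\|g\|_2$. This settles the case $\gamma=0$. Let $\gamma>0$. On $\{R\le k^\eta\}$ we have $|\rho_{\theta'}-\rho_*|\le k^\eta\delta^\gamma$, and \eqref{osc} applies because $\rho_*$ has a bounded density. The complement has probability $O(k^{-2})$ and contributes $O(k^{-1}\|g\|_\infty)$. \qed

\section{Appendix: Proof of Lemma \ref{ell}}\label{appB}

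We adapt the variational difference quotient method of Savar\'e (1998), using dilations in place of translations. For the general regularity theory of the underlying operator, see Fall and Ros-Oton (2021).

The first claim follows by splitting off the mean of $g$, since $\langle f,1\rangle_t=\int f$.

For the second, let $\|f\|_\sharp\le1$, and let $x_0$ be an endpoint of $\Omega$. Put
\[
T_\sigma f(x)=f\big(x_0+e^{-\sigma}(x-x_0)\big),\qquad d_\sigma=T_\sigma f-f,\qquad z_\sigma=N^t\|d_\sigma\|_2 .
\]
By \eqref{osc}, $\|T_\sigma g-g\|_2\le C\sigma^t\|g\|_{t,2}$ for all $g\in\W^t$. In particular, $z_\sigma\le C$ for $\sigma\le1/N$.

A change of variables gives $[T_\sigma f,T_\sigma f]_t\le e^{-(2t-1)\sigma}[f,f]_t\le[f,f]_t$. Therefore
\[
[d_\sigma,d_\sigma]_t\le-2[f,d_\sigma]_t\le CN^t\|d_\sigma\|_{[r]} .
\]
For $\sigma\le1/N$, \eqref{interp} now yields
\[
\|d_\sigma\|_{t,2}^2\le C\big(z_\sigma+z_\sigma^{1-r/t}\|d_\sigma\|_{t,2}^{r/t}\big).
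\]
Hence $\|d_\sigma\|_{t,2}\le Cz_\sigma^\beta$, where $\beta=(t-r)/(2t-r)<1/2$. The condition $r<2t-1$ is equivalent to $t+\beta>1$.

Since $T_\sigma^2=T_{2\sigma}$, we have $2d_\sigma=d_{2\sigma}-(T_\sigma d_\sigma-d_\sigma)$. So
\[
2z_\sigma\le z_{2\sigma}+C(N\sigma)^tz_\sigma^\beta .
\]
With $\sigma_j=2^{-j}/N$ and $y_j=2^jz_{\sigma_j}$, this reads $y_j\le y_{j-1}+C2^{-j(t+\beta-1)}y_j^\beta$. It implies
\[
y_j^{1-\beta}\le y_{j-1}^{1-\beta}+C2^{-j(t+\beta-1)} .
\]
Indeed, this is trivial if $y_j\le y_{j-1}$, and otherwise we divide by $y_j^\beta$. Summing over $j$ gives $\sup_jy_j\le C$, that is, $\|d_{\sigma_j}/\sigma_j\|_2\le CN^{1-t}$.

These quotients converge to $-(x-x_0)\partial_xf$ in the sense of distributions. So $\|(x-x_0)\partial_xf\|_2\le CN^{1-t}$. Applying this at both endpoints and taking the difference gives $\|\partial_xf\|_2\le CN^{1-t}$. \qed

\section*{References}
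\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}
\item Assouad, P. (1983). Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris} 296, 1021--1024.
\item Cox, D. D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. \emph{Ann. Statist.} 18, 1676--1695.
\item de la Pe\~na, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. \emph{Ann. Probab.} 23, 806--816.
\item Fall, M. M. and Ros-Oton, X. (2021). Global Schauder theory for minimizers of the $H^s(\Omega)$ energy. arXiv:2106.07593.
\item Frazier, D. T., Oka, T. and Zhu, D. (2019). Indirect inference with a non-smooth criterion function. \emph{J. Econometrics} 212, 623--645.
\item Gach, F. and P\"otscher, B. M. (2011). Non-parametric maximum likelihood density estimation and simulation-based minimum distance estimators. \emph{Math. Methods Statist.} 20, 288--326. Results are numbered as in arXiv:1012.3851, revision of September 2011.
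\item Gallant, A. R. and Long, J. R. (1997). Estimating stochastic differential equations efficiently by minimum chi-squared. \emph{Biometrika} 84, 125--141.
\item Gouri\'eroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. \emph{J. Appl. Econometrics} 8, S85--S118.
\item Hong, H. and Li, J. (2023). Rate-adaptive bootstrap for possibly misspecified GMM. \emph{Econometric Theory}.
\item Kaji, T., Manresa, E. and Pouliot, G. (2023). An adversarial approach to structural estimation. \emph{Econometrica} 91, 2041--2063.
\item Lions, J. L. and Magenes, E. (1972). \emph{Non-Homogeneous Boundary Value Problems and Applications I}. Springer.
\item Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. \emph{Probab. Theory Related Fields} 138, 411--449.
\item Nickl, R. and P\"otscher, B. M. (2010). Efficient simulation-based minimum distance estimation and indirect inference. \emph{Math. Methods Statist.} 19, 327--364.
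\item Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57, 1027--1057.
\item Savar\'e, G. (1998). Regularity results for elliptic equations in Lipschitz domains. \emph{J. Funct. Anal.} 152, 176--201.
\item Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. \emph{Ann. Statist.} 41, 2608--2638.
\item Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. \emph{Ann. Statist.} 10, 795--810.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}

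\end{document}
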